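# RONC: A NEARLY OPTIMAL METHOD FOR FINDING NEGATIVE CURVATURE AND PRINCIPAL COMPONENTS FROM A STREAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present RONC, a momentum method that finds a direction of negative curvature using one stochastic gradient per sample. It observes gradients far ahead of the current point, as in the CNAG scheme of NAMSG. Momentum was known to save iterations in this problem, given large minibatches. We prove that it saves samples. With condition number $\kappa_1$ and statistical condition number $\kappa_2$, the CNAG recursion needs $\tilde O(\sqrt{\kappa_1\kappa_2})$ samples. Up to logarithms, no stochastic gradient algorithm does better in the worst case, whatever its memory. SGD, heavy ball and Nesterov momentum can need order $\kappa_1$. A version with logarithmically many buffers adapts to the whole spectrum and gives a new guarantee for streaming PCA. For a covariance with a square-root spectral edge it uses $\tilde O(d^{4/3})$ samples, which is minimax optimal up to logarithms. The known bound for Oja's algorithm is of order $d^{5/3}$, and we prove that the top eigenvector of the sample covariance can need order $d^{5/3}$ samples as well.

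## 1 INTRODUCTION AND RELATED WORK

Leaving a saddle point requires finding a direction of negative curvature. With sampled gradients this is a streaming eigenvector problem, of which principal component analysis (PCA) is the best known case.

With exact gradients, momentum reduces the cost of finding curvature $-\gamma$ from order $1/\gamma$ to $1/\sqrt\gamma$ (Jin et al., 2018; Xu et al., 2018), and this is optimal (Simchowitz et al., 2018). With samples, the standard method is SGD, known here as Oja's algorithm (Oja, 1982). Its worst-case cost is of order $1/\gamma^2$ (Jain et al., 2016; Allen-Zhu, 2018), as is that of shift-and-invert (Garber et al., 2016). Li et al. (2018) refine the bound for Oja's algorithm so that it depends on the whole spectrum. De Sa et al. (2017) find that heavy ball (HB) momentum enlarges the noise enough to cancel its benefit. Large minibatches restore the accelerated iteration count, at the same order of samples. Liu et al. (2018) describe a similar trade-off.

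For least squares, HB is also insufficient (Kidambi et al., 2018), but ASGD (Jain et al., 2018) does save samples. Its cost is the geometric mean of a condition number and a statistical condition number. The NAMSG paper (Anonymous) rewrites ASGD as CNAG, a momentum method with a remote observation point, which is also the quasi-hyperbolic momentum of Ma & Yarats (2019). From a plot of the gain factor, that paper notes that remote observation speeds up divergence along negative curvature. A larger step size does the same. The question it leaves open is whether the faster divergence survives sampling noise and still points in the right direction.

We show that it does, and determine the best possible rate up to logarithms. We call the resulting method RONC, for remote observation of negative curvature. The upper bounds need only second moments of the sample Hessians. The matching lower bound holds for all adaptive randomized algorithms. For PCA, one pass with nearly linear memory improves polynomially on the guarantee for Oja's algorithm, and on some distributions it improves polynomially on PCA of the stored sample.

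Several ingredients are borrowed. Summing momentum buffers is the aggregated momentum of Lucas et al. (2019). Yarotsky (2025) uses geometrically spaced buffers, and measures their noise by Parseval's identity, for convex quadratics with power-law spectra. Our use of the Gaussian starting point follows Jain et al. (2016). The main lower bound combines Gaussian conditioning (Bolthausen, 2014) with a reduction to polynomials in the spirit of Chewi et al. (2023). Its new step is that noise limits the growth of these polynomials in the complex plane.

## 2 THE RONC SCHEME

We first fix notation. Norms are Euclidean or spectral, and $\|x\|_W^2=x^\top Wx$. The letters $c,C$ denote positive absolute constants that may change between lines, and $a\asymp b$ means $ca\le b\le Ca$. The dimension is $d\ge2$, the sample budget is $n\ge2$, and $\tilde O$ hides powers of $\ell=\log(dn)$.

We use the stochastic quadratic model $f_t(x)=\frac12x^\top A_tx$. The $A_t$ are i.i.d. symmetric matrices with mean $H$ and finite second moments. Each sample provides one gradient
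$$g_t=A_tx_t=Hx_t+N_tx_t. \tag{1}$$
For a general loss, $g_t$ is a single-sample Hessian-vector product. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$, and let $v$ be a unit eigenvector for $\lambda_1$.

Fix $0<\gamma\le L$ with $-2\gamma I\preceq H\preceq LI$, and put $R=(H+3\gamma I)^{-1}$. Errors are measured with a weight $W$, which is either $I$ (for angles) or $(\gamma R)^{-1}$ (for curvature). For $1\le p\le2$, define
$$V_p=\min\{V:\ \mathbb E[N_tWR^pN_t]\preceq VW\},\qquad \kappa_p=\gamma^{p-2}V_p+(L/\gamma)^{2-p}. \tag{2}$$
Then $\kappa_1$ and $\kappa_2$ are the counterparts of the two condition numbers of ASGD. Put $\nu=\sqrt{\kappa_2/\kappa_1}$. From $\gamma R\preceq I$ and $2\gamma^{-1/2}R^{3/2}\preceq\nu R/\gamma+R^2/\nu$, we get
$$1\le\kappa_2\le\kappa_{3/2}\le\sqrt{\kappa_1\kappa_2}\le\kappa_1 .$$

CNAG is the recursion
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad x_{t+1}=x_t-\alpha\big((1-\mu)m_t+\mu g_t\big). \tag{3}$$
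The observation point $x_t$ lies $\mu\beta/(1-\beta)$ momentum steps ahead of the underlying iterate. HB has $\mu=0$, Nesterov's method (NAG) has $\mu=1-\beta$, and SGD has $\beta=0$. More generally, consider
$$m^k_t=\beta_km^k_{t-1}+g_t,\qquad x_{t+1}=x_t-\sum_ka_km_t^k,\qquad b(w)=\sum_k\frac{a_k}{1-\beta_kw}. \tag{4}$$
All buffers start at zero. Let $\theta=2^{-K}$ be the power of two in $[50\ell/n,100\ell/n)$, and let $q=1-\theta$. We use two designs, each completed by the normalization
$$q\,b(q)=\frac{4\theta}{3\gamma}. \tag{5}$$

- **CNAG design.** Take $\beta_0=0$, $\beta_1=q$ and $a_0=\nu\theta/\gamma$. Then (5) gives $a_1\asymp\theta^2/\gamma$. This is (3) with observation factor $\mu\asymp\sqrt{\kappa_2/\kappa_1}$.
- **Dyadic design.** Take $\beta_k=1-2^{-k}$ and $a_k=a$ for $0\le k\le K$. Then (5) gives $a\asymp\theta^2/\gamma$. This design needs no information about the noise.

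**Algorithm 1** RONC

> **Input:** resolution $\gamma$, budget $n$, one of the two designs
> **Output:** a unit vector $u$, or "no escape"
>
> Draw $x_0\sim\mathcal N(0,I)$ and set $S=0$.
> **for** $t=0$ to $n$ **do**
> &emsp; $S\leftarrow S+q^{2t}\|x_t\|^2$.
> &emsp; With probability $q^{2t}\|x_t\|^2/S$, set $u=x_t/\|x_t\|$.
> &emsp; If $S\ge dn^4$, declare escape and return $u$.
> &emsp; If $t<n$, compute $x_{t+1}$ by (4).
> **end for**
> Return "no escape".

The recursion is a single loop with constant coefficients and batch size one. It stores $O(1)$ vectors in the CNAG design and $O(\log n)$ vectors in the dyadic design.

## 3 AN ANALYSIS OF REMOTE OBSERVATIONS AT A SADDLE POINT

The recursion is a linear dynamic system driven by its own noise. Taking generating functions in (4) gives
$$x_t=p_t(H)x_0-\sum_{s<t}h_{t-s}(H)N_sx_s, \tag{6}$$
where
$$\chi_\lambda(w)=1-w+\lambda wb(w),\qquad \sum_tp_t(\lambda)w^t=\frac1{\chi_\lambda(w)},\qquad \sum_th_t(\lambda)w^t=\frac{wb(w)}{\chi_\lambda(w)}.$$
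For $\lambda<0$, the growth factor is the reciprocal of the root of $\chi_\lambda$ in $(0,1)$. By (5), curvature of order $-\gamma$ grows at a rate of order $\theta$.

The other directions must stay small relative to this growth. Their responses to the starting point and to the noise are measured by
$$F_r(\lambda)=\sum_tr^{2t}p_t(\lambda)^2,\qquad J_r(\lambda)=\sum_tr^{2t}h_t(\lambda)^2. \tag{7}$$
For $\lambda\gg\gamma$ and small $\theta$, the noise gains compare as follows, up to logarithms. The precise bounds are in Lemma A1 and Section A.5.

| Method | $J_q(\lambda)$ | Noise is controlled when |
|---|---|---|
| SGD, HB, NAG | $\theta/(\gamma\lambda)$ | $\theta\kappa_1\ll1$ |
| CNAG design | $\theta\nu/(\gamma\lambda)+\theta/(\nu\lambda^2)$ | $\theta\sqrt{\kappa_1\kappa_2}\ll1$ |
| Dyadic design | $\theta/(\gamma^{1/2}\lambda^{3/2})$ | $\theta\kappa_{3/2}\ll1$ |

Momentum close to one speeds up the escape, but leaves the directions of positive curvature weakly damped. Remote observation adds damping proportional to curvature, which hardly affects the escaping direction. One observation distance gives the right damping at one curvature scale. The dyadic design gives it at every scale.

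## 4 CONVERGENCE ANALYSIS

This section gives the upper bounds. All proofs are in the appendix. Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue at least $-\gamma/2$.

**Theorem 1.** Let $\kappa=\sqrt{\kappa_1\kappa_2}$ for the CNAG design and $\kappa=\kappa_{3/2}$ for the dyadic design. There is an absolute constant $C$ such that, if $\varepsilon:=C\ell^4\kappa/n\le1$, Algorithm 1 has the following properties.

(a) $\mathbb E\big[\|\Pi u\|_W^2\,\mathbf 1\{\text{escape}\}\big]\le\varepsilon$.

(b) If $\lambda_1\le-\gamma$, it escapes with probability at least $1-\varepsilon$.

No eigengap is assumed. If $\lambda_1\ge-\gamma/2$, then $\Pi=I$ and (a) bounds the probability of escape by $\varepsilon$. Thus the algorithm also tests for negative curvature.

For the square loss, a sample Hessian of a network is a rank-one Gauss–Newton term plus a term proportional to the residual. The next corollary treats this form. A random vector $z$ with $\Sigma=\mathbb Ezz^\top$ has *kurtosis at most* $k_4$ if $\mathbb E\langle z,x\rangle^4\le k_4(x^\top\Sigma x)^2$ for all $x$.

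**Corollary 1.** Let $A_t=z_tz_t^\top+B_t$, where $z_t$ has kurtosis $O(1)$ and $\|B_t\|=O(\gamma)$. Suppose $-2\gamma\le\lambda_1\le-\gamma$. With probability at least $0.9$, the dyadic design finds a unit vector with $u^\top Hu\le-\gamma/4$ from
$$\tilde O\big(1+\operatorname{tr}(\Sigma^{1/2})/\sqrt\gamma\big)$$
samples.

The next theorem removes the need to know $\lambda_1$. It also reduces the final error to the statistical level $\kappa_2/n$. The procedure locates $\lambda_1$ with the test above, runs Algorithm 1 once more, and then averages iterates.

**Theorem 2.** Suppose $\|H\|\le L$ and $0<\Delta\le\min\{\lambda_2-\lambda_1,L\}$. Define $\kappa_p$ by (2) with $\gamma=\Delta$, $W=I$ and $R=(H-\lambda_1I+\Delta I)^{-1}$. There is an algorithm that knows only $n,L,\Delta$, uses one product $A_tx_t$ per sample, and stores $O(\log n)$ vectors, with the following guarantee. If $n\ge C\ell^6\kappa_{3/2}$, then with probability at least $0.9$,
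$$\sin^2\angle(u,v)\le C\ell^4\kappa_2/n .$$

For PCA, let $\Sigma$ have eigenvalues $\sigma_1>\sigma_2\ge\dots\ge\sigma_d$ and top eigenvector $v$. Put $\Delta=\sigma_1-\sigma_2$ and
$$S_p=\Delta^{p-2}\sum_{j=1}^d\frac{\sigma_1\sigma_j}{(\sigma_1-\sigma_j+\Delta)^p}.$$

**Corollary 2.** Suppose the data have kurtosis $O(1)$, and $\sigma_1$ and $\Delta$ are known within constant factors. After $\tilde O(S_{3/2})$ samples, one pass with $O(d\log n)$ memory achieves $\sin^2\angle(u,v)=\tilde O(S_2/n)$ with probability at least $0.9$.

The bound of Li et al. (2018) for Oja's algorithm on sub-Gaussian data is $\tilde O(S_1/n)$. It is informative only beyond $S_1$ samples, and $S_{3/2}\le S_1$ for every spectrum. As an example, take the square-root edge typical of large random matrices:
$$\sigma_j=1-\tfrac12\Big(\frac{j-1}d\Big)^{2/3},\qquad S_1\asymp d^{5/3},\quad S_{3/2}\asymp d^{4/3}\log d,\quad S_2\asymp d^{4/3}. \tag{8}$$

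## 5 COMPARISON WITH OTHER METHODS

We compare RONC with other methods by proving lower bounds for them.

### 5.1 STOCHASTIC GRADIENT METHODS

Fix $\rho\ge32$, $\gamma\le1/24$ and $d\ge(\rho/\gamma)^C$, with $C$ large. Call an instance *admissible* if $H\preceq I$, $-2\gamma\le\lambda_1\le-\gamma$, $\lambda_2\ge-\gamma/2$, and $\kappa_p\asymp\rho^2\gamma^{p-2}$ for $W=I$, $L=1$ and $1\le p\le 2$. On such instances $\kappa_{3/2}\asymp\sqrt{\kappa_1\kappa_2}\asymp\rho^2/\sqrt\gamma$. By Theorem 1, both designs find $v$ to constant accuracy from $\tilde O(\rho^2/\sqrt\gamma)$ samples.

**Theorem 3.** Consider any randomized algorithm that adaptively chooses $x_t$, observes $A_tx_t$, and outputs a unit vector $u$ after
$$n\le c\,\rho^2\gamma^{-1/2}\log d$$
queries. There is an admissible instance on which $|\langle u,v\rangle|\le0.1$ with probability at least $0.9$.

Memory, computation and the query points are unrestricted. Hence the constant-coefficient recursion (3) is worst-case optimal up to logarithms. The next theorem shows that a short observation distance loses this property.

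**Theorem 4.** There is an admissible instance with the following property. Run (3) from $x_0\sim\mathcal N(0,I)$ with any $\alpha>0$, $0\le\beta<1$ and $0\le\mu\le1-\beta$. With probability at least $0.9$,
$$|\langle x_t,v\rangle|\le0.1\|x_t\|\qquad\text{for all }t\le c\,\rho^2\gamma^{-1}\log d .$$

This covers SGD, HB and NAG with every constant choice of their parameters.

### 5.2 ESTIMATORS THAT STORE THE DATA

**Theorem 5.** Fix eigenvalues $1=\sigma_1>\sigma_2\ge\dots\ge\sigma_d$ and an index $k\ge2$ with $\delta:=1-\sigma_k\le1/2$.

(a) For every estimator based on $n$ data points, there is a Gaussian distribution with these eigenvalues for which $\sin^2\angle(u,v)\ge c\min\{1,k/(n\delta^2)\}$ with probability at least $1/4$.

(b) There is a distribution with these eigenvalues and kurtosis at most $6$ with the following property. If $k\ge C$ and $C/\Delta^2\le n\le ck/(\Delta\delta)$, the top eigenvector of $\frac1n\sum_iz_iz_i^\top$ is orthogonal to $v$ with probability at least $0.9$.

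For every spectrum in $[1/2,1]$, maximizing (a) over $k$ shows that the error $S_2/n$ in Corollary 2 is optimal up to logarithms. For the spectrum (8), take $k=2$ in (a) and $k=d$ in (b). The minimax sample size for small constant error, over distributions of kurtosis at most $6$, is then $d^{4/3}$ up to logarithms, and RONC attains it. PCA of the stored sample can still fail completely at $n=cd^{5/3}$.

The cause is a second-order bias in the eigenvalues of a sample covariance. Recursion (4) multiplies only independent samples, so its mean follows the noiseless dynamics exactly. Chen et al. (2021) exploit a related effect of independence in low-rank matrix estimation.

## 6 CONCLUSIONS AND DISCUSSIONS

Remote observation reduces the sample cost of finding negative curvature from $\kappa_1$ to $\sqrt{\kappa_1\kappa_2}$, up to logarithms, and no stochastic gradient method improves on this in the worst case. Dyadic buffers reduce the cost to $\kappa_{3/2}$ without knowledge of the noise. They give a streaming PCA method that can be nearly minimax optimal where sample PCA fails.

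The results concern the quadratic model. A fixed preconditioner can be absorbed by a change of variables, but a changing preconditioner and global nonconvex training are not analyzed. We have not optimized the logarithms. For estimators that store the data, our bounds on the necessary sample size differ when $S_2\ll S_{3/2}$.

## REFERENCES

Z. Allen-Zhu. Natasha 2: Faster non-convex optimization than SGD. *NeurIPS*, 2018.

Anonymous. NAMSG: An efficient method for training neural networks. Manuscript.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 2014.

Y. Chen, C. Cheng, and J. Fan. Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Annals of Statistics*, 2021.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

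K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

C. De Sa, B. He, I. Mitliagkas, C. Ré, and P. Xu. Accelerated stochastic power iteration. arXiv:1707.02670, 2017.

D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.

P. Jain, C. Jin, S. Kakade, P. Netrapalli, and A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

C. Jin, P. Netrapalli, and M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.

R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.

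C. J. Li, M. Wang, H. Liu, and T. Zhang. Near-optimal stochastic approximation for online principal component estimation. *Mathematical Programming*, 2018.

T. Liu, Z. Chen, E. Zhou, and T. Zhao. A diffusion approximation theory of momentum SGD in nonconvex optimization. arXiv:1802.05155, 2018.

J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.

J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 1982.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

V. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 2013.

Y. Xu, R. Jin, and T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. *NeurIPS*, 2018.

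D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

We use Lemmas A1 and A2, which follow the proof. Taking the constant in $\varepsilon$ large makes $\ell^3\theta\kappa$ smaller than any prescribed constant. It also makes the number $\eta$ of Lemma A2 at most $\varepsilon/12$. Note that $L/\gamma\le\kappa^2\le n^2$.

**Part (a).** Put $\Lambda=dn^4$. Let $\tau$ be the escape time, or $n$ if there is no escape, and let
$$Y=\mathbb E\sum_{t\le\tau}q^{2t}\|\Pi x_t\|_W^2<\infty .$$
For $\lambda\ge-\gamma/2$, (5) gives $-\lambda qb(q)\le2\theta/3$. So Lemma A2 applies with $r=q$ and $P=\Pi$. Its first term is at most $d\cdot(4L/\gamma)\cdot C\ell^2/\theta\le C\ell dn^3$. We also have $\|x\|_W^2\le\|\Pi x\|_W^2+3\|x\|^2$ and $\sum_{t<\tau}q^{2t}\|x_t\|^2\le\Lambda$. Therefore
$$Y\le C\ell dn^3+\eta(Y+3\Lambda),\qquad\text{so}\qquad Y/\Lambda\le C\ell/n+6\eta\le\varepsilon .$$
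Given the trajectory, the algorithm selects time $t\le\tau$ with probability $q^{2t}\|x_t\|^2/S$, and $S\ge\Lambda$ upon escape. The expectation in (a) is thus at most $Y/\Lambda$.

**Part (b).** Let $q_1\in(0,1)$ solve $1-q_1=|\lambda_1|q_1b(q_1)$. The function $(1-w)/(wb(w))$ decreases on $(0,1)$, so $q_1<q$ and $1-q_1\le2\gamma qb(q)\le3\theta$. The function $(1-w)b(w)$ also decreases, so
$$(1-q_1)^2\ge\gamma q_1\theta b(q)\ge\tfrac43q_1\theta^2 .$$
As $\theta$ is small, it follows that
$$1.1\,\theta\le1-q_1\le3\theta. \tag{A1}$$

Write $p_t,h_t$ for the responses at $\lambda_1$. We have $\chi_{\lambda_1}(w)=1-\sum_{j\ge1}\phi_jw^j$, where $\phi_j\ge0$, $\phi_1\ge1$ and $\sum_j\phi_jq_1^j=1$. The recursion $p_t=\sum_{j\le t}\phi_jp_{t-j}$ with $p_0=1$ shows by induction that $p_t$ is nondecreasing and $p_t\le q_1^{-t}$. Convolving with $wb(w)$ gives $0\le h_t\le q_1b(q_1)q_1^{-t}$.

The function $\chi_{\lambda_1}(w)/(1-w/q_1)$ is analytic near the closed unit disc. Its coefficients $\bar\phi_j=q_1^{-j}(1-\sum_{i\le j}\phi_iq_1^i)$ are nonnegative. Their sum, its value at $w=1$, is $b(1)/b(q_1)$. This is at most $4$, because $1-\beta_k\ge\theta$. Hence $q_1^{-t}=\sum_{j\le t}\bar\phi_jp_{t-j}\le4p_t$. Altogether,
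$$\tfrac14q_1^{-t}\le p_t\le q_1^{-t},\qquad 0\le h_t\le(3\theta/\gamma)\,q_1^{-t}. \tag{A2}$$

First run the recursion for $n$ steps from $x_0=v$, without stopping. Put $r=q_1(1-1/n)$. Then $1-r\le4\theta$, and every eigenvalue satisfies
$$-\lambda rb(r)\le1-q_1=(1-r)-q_1/n\le\Big(1-\frac1{800\ell}\Big)(1-r).$$
So Lemma A2 applies with $P=I$ and $\tau=n$. Since $\|v\|_W^2\le2$ and $F_r(\lambda_1)\le n$ by (A2), it gives $\sum_{t\le n}r^{2t}\mathbb E\|x_t\|_W^2\le4n$. Consequently $\sum_{t<n}q_1^{2t}\mathbb E\|x_t\|_W^2\le4e^2n$.

Since $vv^\top\preceq4\gamma^2WR^2$, we have $\mathbb E(v^\top N_tx)^2\le4\gamma^2\kappa_2\|x\|_W^2$ for every fixed $x$. By (6) and (A2), $\xi=\langle v,x_n\rangle$ satisfies
$$\mathbb E\xi\ge\tfrac14q_1^{-n},\qquad \operatorname{Var}\xi\le C\theta^2\kappa_2n\,q_1^{-2n}.$$
By Chebyshev's inequality, $\xi\ge q_1^{-n}/8$ except with probability $C\ell^2\kappa_2/n$.

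Now let $x_0$ be Gaussian, with the same samples. The recursion is linear in $x_0$. Given the samples, $\langle v,x_n\rangle$ is therefore a centered Gaussian with standard deviation at least $|\xi|$. Hence $\|x_n\|\ge q_1^{-n}/(8n)$, except with total probability $C\ell^2\kappa_2/n+1/n\le\varepsilon$. By (A1) and $\theta n\ge50\ell$,
$$q^{2n}\|x_n\|^2\ge\frac{e^{0.2\theta n}}{64n^2}\ge\frac{(dn)^{10}}{64n^2}\ge\Lambda .$$
So the algorithm has escaped by time $n$. ∎

It remains to prove the two lemmas. Put $\tilde\lambda=\lambda+3\gamma$. Let $j(\lambda)=\nu/(\gamma\tilde\lambda)+1/(\nu\tilde\lambda^2)$ for the CNAG design, and $j(\lambda)=\gamma^{-1/2}\tilde\lambda^{-3/2}$ for the dyadic design.

**Lemma A1.** Suppose $\ell^3\theta\kappa\le c$, $\theta/2\le1-r\le4\theta$, $-2\gamma\le\lambda\le L$, and
$$-\lambda rb(r)\le\Big(1-\frac1{800\ell}\Big)(1-r).$$
Then $\chi_\lambda$ has no zero in $|w|\le r$, and
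$$F_r(\lambda)\le C\ell^2/\theta,\qquad J_r(\lambda)\le C\ell^3\theta\,j(\lambda).$$

*Proof.* Once zeros are excluded, Parseval's identity expresses $F_r$ and $J_r$ as the averages of $|1/\chi_\lambda|^2$ and $|wb/\chi_\lambda|^2$ over $|w|=r$. Write $\omega=|1-w|$. The average of $\omega^{-2}$ is $1/(1-r^2)\le2/\theta$.

We have $|b(w)|\le b(1)\le2b(q)\le C\theta/\gamma$, so $J_r\le C(\theta/\gamma)^2F_r$. For $\lambda\le\gamma$ we have $j(\lambda)\ge c/\gamma^2$, so in that range the bound on $J_r$ follows from the bound on $F_r$.

*Negative $\lambda$.* For $|w|\le r$ we have $\omega\ge1-r$, so $|\chi_\lambda(w)|\ge\omega-|\lambda|rb(r)\ge\omega/(800\ell)$. The claims follow.

*Dyadic design, $\lambda\ge0$.* For $|w|\le r$,
$$\operatorname{Re}(1-\beta_kw)\ge2^{-k},\qquad \omega/2\le|1-\beta_kw|\le2^{-k}+\omega .$$
Since $\theta/2\le\omega\le2$, some $k\le K$ has $2^{-k}\in[\omega/2,2\omega]$. Keeping only this term of $\operatorname{Re}b$ gives
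$$\frac{2a}{9\omega}\le\operatorname{Re}b(w)\le|b(w)|\le\frac{2(K+1)a}{\omega}.$$
Put $M=9(K+1)\le C\ell$. Then $|1-w+\lambda b|\ge\lambda\operatorname{Re}b\ge\lambda|b|/M$. Together with $\omega\le|1-w+\lambda b|+\lambda|b|$, this gives $|1-w+\lambda b|\ge(\omega+\lambda|b|)/(3M)$.

The difference between $\chi_\lambda$ and $1-w+\lambda b$ has modulus
$$\lambda|b|\omega\le\tfrac12\sqrt{\lambda|b|\omega}\,(\omega+\lambda|b|)\le\sqrt{MLa}\,(\omega+\lambda|b|).$$
Since $La\le C(\theta\kappa)^2$, we have $\sqrt{MLa}\le1/(6M)$. Hence
$$|\chi_\lambda(w)|\ge\frac{\omega+\lambda|b(w)|}{6M}.$$
This excludes zeros and bounds $F_r$. At $w=re^{i\varphi}$ with $|\varphi|\le\pi$, we have $\omega\ge c|\varphi|$. So for $\lambda\ge\gamma$,
$$J_r(\lambda)\le C\ell^2\int_0^\infty\min\Big\{\frac1\lambda,\frac{\ell a}{\varphi^2}\Big\}^2d\varphi\le C\ell^{5/2}\sqrt a\,\lambda^{-3/2}\le C\ell^3\theta\,j(\lambda).$$

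*CNAG design, $\lambda\ge0$.* We use the classical variance formulas for a second-order autoregression. A real polynomial $Q(\zeta)=1+d_1\zeta+d_2\zeta^2$ with $|d_2|<1$ and $Q(\pm1)>0$ has no zero in $|\zeta|\le1$. Its averages over the unit circle satisfy
$$\operatorname{avg}\frac1{|Q|^2}=\frac{1+d_2}{(1-d_2)Q(1)Q(-1)},\qquad \operatorname{avg}\frac{|1-\zeta|^2}{|Q|^2}=\frac2{(1-d_2)Q(-1)}. \tag{A3}$$

Take $Q(\zeta)=(1-qw)\chi_\lambda(w)$ with $w=r\zeta$. Both $La_0\le\theta\kappa$ and $La_1\le C(\theta\kappa)^2$ are small. Hence $d_2=r^2q(1-\lambda a_0)\in[0,1)$, and
$$1-d_2\ge\max\{\theta,\lambda a_0\}\ge a_0\tilde\lambda/4,\qquad Q(1)\ge\tfrac12(\theta^2+\lambda a_1)\ge ca_1\tilde\lambda,\qquad Q(-1)\ge1 .$$
On the circle, $|1-qw|^2\le25\theta^2+|1-\zeta|^2$. So (A3) gives $F_r\le C/(1-d_2)\le C/\theta$. Since $b/\chi_\lambda=a_0/\chi_\lambda+a_1/Q$,
$$J_r\le2a_0^2F_r+2a_1^2\operatorname{avg}|Q|^{-2}\le C\Big(\frac{a_0}{\tilde\lambda}+\frac{a_1}{a_0\tilde\lambda^2}\Big)\le C\theta\,j(\lambda).\qquad∎$$

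**Lemma A2.** Let $P$ be a spectral projector of $H$, and suppose Lemma A1 applies at radius $r$ to all eigenvalues on its range. Let $\tau\le n$ be a stopping time of the iterates. Define $y_t$ for all $t\ge0$ by (6), with $N_sx_s$ replaced by $\mathbf 1\{s<\tau\}N_sx_s$. Then $y_t=x_t$ for $t\le\tau$, and with $\eta=C\ell^3\theta\kappa$,
$$\sum_{t\ge0}r^{2t}\,\mathbb E\|Py_t\|_W^2\le\sum_{t\ge0}r^{2t}\,\mathbb E\|p_t(H)Px_0\|_W^2+\eta\,\mathbb E\sum_{t<\tau}r^{2t}\|x_t\|_W^2 .$$

*Proof.* The noise terms are martingale differences, so all cross terms vanish. After summing over $t$, the noise at time $s$ contributes
$$r^{2s}\,\mathbb E\big[\mathbf 1\{s<\tau\}\,x_s^\top N_sWPJ_r(H)N_sx_s\big].$$
By Lemma A1, $WPJ_r(H)\preceq C\ell^3\theta\,Wj(H)$. By (2), $\mathbb E[N_sWj(H)N_s]\preceq2\kappa W$ in both designs. ∎

### A.2 PROOF OF THEOREM 2

The procedure has $O(\ell)$ stages. Each uses the dyadic design and $n'\asymp n/\ell$ fresh samples.

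**Locating $\lambda_1$.** Maintain an interval $[s,s+w]$, initially $[-L,L]$. While $w>\Delta/100$, put $\gamma=0.4w$ and run Algorithm 1 on $A_t-(s+2\gamma)I$. After an escape, keep $[s,s+1.5\gamma]$. Otherwise keep $[s+\gamma,s+w]$. The width shrinks by the factor $0.6$. Since $L/\Delta\le n^2$, there are $O(\ell)$ such stages.

Suppose the interval contains $\lambda_1$. The shifted mean then lies between $-2\gamma I$ and $2LI$. Its matrix $R$ is $(H-sI+\gamma I)^{-1}\preceq C(H-\lambda_1I+\Delta I)^{-1}$, because $\gamma\ge c\Delta$. So its condition numbers are at most $C\kappa_p$. By Theorem 1, the stage loses $\lambda_1$ with probability at most $C\ell^5\kappa_{3/2}/n$.

**Finding a starting vector.** Put $\gamma=w\asymp\Delta$ and run Algorithm 1 once more on $A_t-(s+2\gamma)I$. The least eigenvalue now lies in $[-2\gamma,-\gamma]$, and $\Pi=I-vv^\top$. By Theorem 1 and a union bound, with probability at least $0.98$ all stages so far succeed and $\tan\angle(u,v)\le1$.

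**Averaging.** Let $H'=H-sI\succeq0$. Its least eigenvalue is at most $\gamma$, and all others are at least $100\gamma$. In each remaining stage, run (4) on $A_t-sI$ from $x_0=u$ for $n'$ steps. Then replace $u$ by the normalization of $\bar x=\theta\sum_{t\le n'}q^tx_t$.

Apply Lemma A2 with $P=I$ and $\tau=n'$. For both $r=q$ and $r=1-\theta/2$, it gives $\sum_tr^{2t}\mathbb E\|y_t\|^2\le C\ell^2/\theta$. Evaluating the generating function at $q$ and using (5),
$$\theta\sum_{t\ge0}q^ty_t=Bu-\theta\big(H'+\tfrac34\gamma I\big)^{-1}\sum_{t<n'}q^tN_tx_t,\qquad B=\Big(I+\frac{4H'}{3\gamma}\Big)^{-1}.$$
The last term has second moment at most $C\theta^2\kappa_2\cdot\ell^2/\theta$. By Cauchy–Schwarz and the bound at $r=1-\theta/2$, the tail $\theta\sum_{t>n'}q^ty_t$ has second moment at most $C\ell^2e^{-\theta n'}$. Since $\theta\le C\ell^2/n$, conditionally on the earlier stages,
$$\bar x=Bu+\zeta,\qquad \mathbb E\|\zeta\|^2\le C\ell^4\kappa_2/n .$$

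The eigenvalue of $B$ at $v$ is at least $3/7$, and the others are at most $1/100$. If $\tan\angle(u,v)\le1$ and $\|\zeta\|\le0.1$, then $|\langle\bar x,v\rangle|\ge0.2$, and
$$\tan\angle(\bar x,v)\le\tfrac1{20}\tan\angle(u,v)+5\|\zeta\|\le1 .$$
Run $m=\lceil\ell\rceil$ stages. With probability at least $0.98$, all $\|\zeta_i\|\le0.1$. The final tangent is then at most $20^{-m}+5\sum_i20^{i-m}\|\zeta_i\|$. This expression has second moment at most $C\ell^4\kappa_2/n$, and Markov's inequality finishes the proof. ∎

### A.3 PROOFS OF THE COROLLARIES

For $M\succeq0$ we have $\mathbb E[N_tMN_t]\preceq\mathbb E[A_tMA_t]$. Diagonalizing $M$ and applying Cauchy–Schwarz gives
$$\mathbb E[(z^\top Mz)zz^\top]\preceq k_4\operatorname{tr}(\Sigma M)\,\Sigma. \tag{A4}$$

For Corollary 1, take $W=(\gamma R)^{-1}$ and $L=\|\Sigma\|+O(\gamma)$. Constants may now depend on those in the hypothesis. We have $\Sigma+\gamma I\preceq CR^{-1}$, so $R^{1/2}\preceq C(\Sigma+\gamma I)^{-1/2}$ by operator monotonicity. By (A4),
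$$\mathbb E[N_tR^{1/2}N_t]\preceq C\operatorname{tr}(\Sigma^{1/2})\Sigma+C\gamma^{3/2}I\preceq C\big(\operatorname{tr}\Sigma^{1/2}+\sqrt\gamma\big)R^{-1}.$$
Thus $\kappa_{3/2}\le C(1+\operatorname{tr}\Sigma^{1/2}/\sqrt\gamma)$. By Theorem 1, with probability at least $1-7\varepsilon$ the algorithm escapes and $\|\Pi u\|_W^2\le1/6$. In that case $u^\top Hu\le-\frac\gamma2\cdot\frac56+\frac\gamma6=-\frac\gamma4$.

For Corollary 2, take $A_t=-z_tz_t^\top$. By (A4), $V_p\le k_4\sigma_1\operatorname{tr}(\Sigma R^p)$. Also $S_p\ge(\sigma_1/\Delta)^2$. So $\kappa_p=O(S_p)$, and Theorem 2 applies. ∎

### A.4 PROOF OF THEOREM 3

We use the following bound of Davidson & Szarek (2001). For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

Let $\mathrm{GOE}_d$ denote a symmetric matrix $G$ with independent centered Gaussian entries, of variance $1/d$ off the diagonal and $2/d$ on it. For a unit vector $x$ and a symmetric matrix $M$,
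$$Gx\sim\mathcal N\big(0,(I+xx^\top)/d\big),\qquad \mathbb E[GMG]=\big(\operatorname{tr}(M)I+M\big)/d. \tag{A5}$$
Since $d\ge(\rho/\gamma)^C$, we may assume that $d$ is large and $1\le n\le d^{1/20}$.

**The instance.** Let $m=\lceil d^{1/4}\rceil$. Let $T$ be diagonal, with $T_{11}=1+3\gamma/2$ and with each grid point $i/(4n^2)$, $0\le i\le4n^2$, repeated $m$ times. Its size $k$ is at most $\sqrt d$. Let $U\in\mathbb R^{d\times k}$ have i.i.d. $\mathcal N(0,1/d)$ entries, and set
$$H=I-UTU^\top,\qquad N_t\sim\rho\,\mathrm{GOE}_d .$$
With probability at least $0.99$, $U$ is within $Cd^{-1/4}\le\gamma/10^4$ of a matrix with orthonormal columns. Weyl's inequality then gives the required eigenvalue bounds, and the Davis–Kahan theorem gives $\|v-Ue_1\|\le0.01$ for a suitable sign of $v$. The eigenvalue $1$ has multiplicity at least $d-k$, and $k/\gamma^2\ll d$. So (A5) gives $V_p\asymp\rho^2$, and the instance is admissible.

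**Conditioning.** We may take the queries $x_1,\dots,x_n$ to be unit vectors. Put $x_{n+1}=u$. Append $n$ further independent $\mathcal N(0,I/d)$ columns to $U$ to obtain $Z$, and let
$$f_t=(TU^\top x_t,\ \rho e_t)\in\mathbb R^{k}\times\mathbb R^n .$$
By (A5), the answer to query $t$ can be generated as $x_t-Zf_t$ plus an independent Gaussian multiple of $x_t$. We regard the latter as part of the algorithm's randomness.

Choose orthonormal $o_1,\dots,o_{n+1}$ successively so that $x_t\in\operatorname{span}(o_1,\dots,o_t)$. Reveal $Z^\top o_1,Zf_1,Z^\top o_2,Zf_2,\dots$ in this order. Each probing vector is determined by what was revealed before it. So at each time, the block of $Z$ orthogonal to all earlier left and right probes is conditionally a fresh Gaussian block.

Let $Q_t$ project onto $\operatorname{span}(f_1,\dots,f_{t-1})$. It follows that $(I-Q_t)Z^\top o_t$ is conditionally $\mathcal N(0,(I-Q_t)/d)$. Adding a conditionally independent $\mathcal N(0,Q_t/d)$ vector yields i.i.d. vectors $\xi_t\sim\mathcal N(0,I/d)$ with
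$$Z^\top o_t-\xi_t\in\operatorname{span}(f_1,\dots,f_{t-1}).$$
Let $\Xi=[\xi_1,\dots,\xi_{n+1}]$, with rows $\Xi_i$. With probability at least $0.99$, all of the following hold:

- $\|Z\|\le2$ and $\|\Xi\|\le1/2$;
- $\|\Xi_1\|\le d^{1/20-1/2}$;
- for each grid point, its $m$ rows of $\Xi$ have least singular value at least $\frac12\sqrt{m/d}$.

The rest of the argument is deterministic on this event.

**Noise limits polynomial growth.** Let $\omega_t\in\mathbb R^{n+1}$ be the unit vector of coordinates of $x_t$ in the basis $(o_s)$. There are real numbers $\psi_{ts}$ with
$$Z^\top x_t=\Xi\omega_t+\sum_{s<t}\psi_{ts}f_s. \tag{A6}$$
The last $n$ coordinates of (A6) give $\rho\,(\sum_s\psi_{ts}^2)^{1/2}\le3$. Define vector polynomials by
$$\pi_t(z)=\omega_t+z\sum_{s<t}\psi_{ts}\pi_s(z).$$
By induction, the first $k$ coordinates of (A6) give $(U^\top x_t)_i=\Xi_i\,\pi_t(T_{ii})$. For every complex $z$,
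$$\|\pi_t(z)\|^2\le2+\frac{18|z|^2}{\rho^2}\sum_{s<t}\|\pi_s(z)\|^2,\qquad\text{so}\qquad \|\pi_t(z)\|^2\le2\Big(1+\frac{18|z|^2}{\rho^2}\Big)^{t-1}.$$
The scalar polynomial $\varphi(z)=\Xi_1\pi_{n+1}(z)$ has degree at most $n$ and satisfies
$$\varphi(1+3\gamma/2)=\langle Ue_1,u\rangle,\qquad |\varphi(z)|\le\exp(9n|z|^2/\rho^2). \tag{A7}$$

**The polynomial is small on $[0,1]$.** At a grid point $z$, we have $\frac12\sqrt{m/d}\,\|\pi_{n+1}(z)\|\le\|U^\top u\|\le2$. Hence $|\varphi(z)|\le4d^{-3/40}$. Markov's polynomial inequality gives $\max|\varphi'|\le2n^2\max|\varphi|$ on $[0,1]$, and every point of $[0,1]$ is within $1/(8n^2)$ of the grid. Therefore
$$\max_{[0,1]}|\varphi|\le6d^{-3/40}\le d^{-1/20}.$$

**Conclusion.** Substitute $z=\frac12+\frac14(\zeta+\zeta^{-1})$. The circle $|\zeta|=1$ maps to $[0,1]$. On $|\zeta|=e$, (A7) gives $|\varphi|\le e^{15n/\rho^2}$. The point $1+3\gamma/2$ corresponds to $\zeta=e^h$ with $\cosh h=1+3\gamma$, so $h\le\sqrt{6\gamma}\le1/2$. Hadamard's three circles theorem gives
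$$|\langle Ue_1,u\rangle|\le d^{-1/40}\exp\big(15\sqrt{6\gamma}\,n/\rho^2\big)\le d^{-1/80}$$
when $c\le1/3000$. Thus, with probability at least $0.98$, the instance is admissible and $|\langle u,v\rangle|\le0.1$. Averaging over $U$ gives a fixed instance as claimed. ∎

### A.5 PROOF OF THEOREM 4

Let $n=\lfloor c\rho^2\gamma^{-1}\log d\rfloor$, which we may assume is at most $d^{1/100}$. Let $m=d-1=m_0+m_1$ with $m_0=\lceil\sqrt d\rceil$. Take $H=\operatorname{diag}(-\gamma,0_{m_0},I_{m_1})$, with noise $\rho\,\mathrm{GOE}_m$ on the last $m$ coordinates. By (A5), this instance is admissible.

Let $z_t$ be the last $m$ coordinates of $x_t$. The noise at time $t$ can be written as $\rho\|z_t\|m^{-1/2}\xi_t$. Here $\xi_t$ is a fresh standard Gaussian vector plus a fresh standard Gaussian multiple of a unit vector. With probability at least $0.99$, the restriction of $[z_0,\xi_0,\dots,\xi_{n-1}]$ to each block has squared least singular value at least $m_i/2$. Indeed, it is a Gaussian matrix plus a perturbation of norm $O(\sqrt n)$. Apply (6) to both blocks, using $p_t(0)=1$ and writing $h_j=h_j(1)$. This gives
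$$\|z_t\|^2\ge\frac{\sqrt d}2+\frac{\rho^2}4\sum_{j=1}^th_j^2\|z_{t-j}\|^2\qquad(t\le n). \tag{A8}$$

In the notation of (4), $a_0=\alpha\mu$ and $a_1=\alpha(1-\mu)(1-\beta)$. Put $a=a_0+a_1$. The assumption $\mu\le1-\beta$ gives $\beta a_0\le a_1$, hence $\beta a_0\le a/2$. Let $q_1=1-\vartheta$ be the root of $\chi_{-\gamma}$ in $(0,1)$, so that
$$\vartheta(1-\beta q_1)=\gamma q_1(a-\beta a_0q_1). \tag{A9}$$
As in Section A.1, $|\langle x_t,v\rangle|\le q_1^{-t}|\langle x_0,v\rangle|$. It therefore suffices to show that $q_1^{2t}\|z_t\|^2\ge d^{1/4}/2$ for all $t\le n$.

Let $t_0$ be the first integer with $q_1^{2t_0}<d^{-1/4}$. For $t<t_0$, the claim follows from the first term of (A8). So assume $t_0\le n$. The claim then follows from (A8) by induction, once we prove
$$\sum_{j\le t_0}q_1^{2j}h_j^2\ge4/\rho^2. \tag{A10}$$
Note that (A9) gives $\vartheta\max\{\vartheta,1-\beta\}\le\gamma q_1a$.

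If $a\ge1$, then either $q_1\ge1/2$ or $q_1a\ge1/(4\gamma)$. In both cases $q_1h_1=q_1a\ge1/2$, and (A10) holds.

If $a<1$, then $\vartheta\le\sqrt\gamma\le1/4$. The generating function of $h_j$ is $w(a-\beta a_0w)/D(w)$, where
$$D(w)=1-(1+\beta-a)w+\beta(1-a_0)w^2 .$$
By the criterion preceding (A3), $D$ has no zero in the closed unit disc. Hence $|h_j|\le2j$. From (A9),
$$0<D(q_1)\le2a,\qquad 0<D(-q_1)\le4,\qquad 1-q_1^2\beta(1-a_0)\le2\vartheta+(1-\beta)+a_0\le a(1+3\gamma/\vartheta).$$
The numerator has modulus at least $q_1a/2$ on $|w|=q_1$. So (A3) gives
$$\sum_{j\ge1}q_1^{2j}h_j^2\ge\frac1{64(1+3\gamma/\vartheta)}.$$
Since $t_0\le n$, we have $\vartheta\ge(\log d)/(16n)\ge\gamma/(16c\rho^2)$. For $\rho\ge32$ and small $c$, the full sum is therefore at least $8/\rho^2$. The terms with $j>t_0$ sum to at most
$$q_1^{t_0}\sum_j4j^2q_1^j\le Cn^3d^{-1/8}\le4/\rho^2 .$$
This proves (A10). ∎

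### A.6 PROOF OF THEOREM 5

**Part (a).** This is the usual packing argument; compare Vu & Lei (2013). Let $\Sigma=\operatorname{diag}(\sigma_j)$. Take a $\frac12$-separated set of unit vectors in $\operatorname{span}(e_2,\dots,e_k)$, of size at least $\max\{2,e^{ck}\}$. For each $y$ in it, let $O_y$ rotate the plane of $e_1$ and $y$ by a small angle $\phi$, and put $\Sigma_y=O_y\Sigma O_y^\top$. The top eigenvectors of these matrices have pairwise angles at least $c\phi$.

The matrices differ only on the first $k$ coordinates. There $\|\Sigma-I\|\le\delta$ and all eigenvalues are at least $1/2$. Hence $\|\Sigma_y-\Sigma\|_F\le2\sqrt2\,\phi\delta$. Restricting to these coordinates and bounding the divergence by its symmetrization,
$$\mathrm{KL}\big(\mathcal N(0,\Sigma_y)\,\|\,\mathcal N(0,\Sigma)\big)\le\tfrac12\operatorname{tr}\big[(\Sigma^{-1}-\Sigma_y^{-1})(\Sigma_y-\Sigma)\big]\le16\phi^2\delta^2 .$$
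Choose $\phi^2=c\min\{1,k/(n\delta^2)\}$. The claim follows from Fano's inequality when $k$ is large, and from Le Cam's two-point bound when $k$ is bounded.

**Part (b).** With independent standard Gaussians $g_j$, let
$$z=\sqrt2\,g_1e_1\qquad\text{or}\qquad z=\sum_{j\ge2}\sqrt{2\sigma_j}\,g_je_j,$$
each with probability $1/2$. Then $\Sigma=\operatorname{diag}(\sigma_j)$ and the kurtosis is at most $6$. The sample covariance $\hat\Sigma$ is block diagonal, with the first coordinate as one block. It suffices to show that the other block has an eigenvalue larger than $\hat\Sigma_{11}$.

Let $n'$ be the number of samples of the second kind, and let $G_j\in\mathbb R^{n'}$ collect their values of $g_j$. For $3\le j\le k$, put $\zeta_j=\langle G_j,G_2\rangle/\|G_2\|$. These are independent standard Gaussians, independent of the components of the $G_j$ orthogonal to $G_2$. Let $y=\sum_j\zeta_je_j/\|\zeta\|$. Then
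$$e_2^\top\hat\Sigma y\ge\frac{\|G_2\|\,\|\zeta\|}n,\qquad y^\top\hat\Sigma y\ge\frac{2\sigma_k}nX,$$
where $X$, obtained from the components orthogonal to $G_2$, is chi-squared with $n'-1$ degrees of freedom. For $k\ge C$ and $n\ge C/\Delta^2$, Chebyshev's inequality gives, with probability at least $0.9$,
$$\hat\Sigma_{11}\le1+\Delta,\qquad \hat\Sigma_{22}\ge1-2\Delta,\qquad y^\top\hat\Sigma y\ge1-\delta-\Delta,\qquad e_2^\top\hat\Sigma y\ge\tfrac14\sqrt{k/n}.$$
Since $\delta\ge\Delta$, the vector $x=\sqrt\delta\,e_2+\sqrt\Delta\,y$ satisfies
$$x^\top(\hat\Sigma-\hat\Sigma_{11}I)x\ge-6\Delta\delta+\tfrac12\sqrt{\Delta\delta k/n}.$$
This is positive when $n<k/(144\Delta\delta)$. ∎
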